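\documentclass[12pt]{article}
\usepackage[margin=.95in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\R{\mathbb{R}}
\def\S{\mathbb{S}}
\def\bigO{\mathcal{O}}

\title{\bf Global Convergence of Incrementally Estimated Low-density Separating Hyperplanes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient descent on the kernel smoothed density on a hyperplane is shown to be a global optimisation method, provided the bandwidth is decreased quickly enough. No noise is injected and no restarts are made. With learning rate $1/t$ and bandwidth $t^{-q}$, the threshold is $q=1/3$. Below it, local minima are traps. If $1/3<q<1/2$, the data are smooth and bounded, and some hyperplane through the mean has a positive margin, then the scheme converges almost surely, from every starting point, to a global minimiser of the penalised density. When the hyperplane is held at the mean, the number of observations needed to reach density $\epsilon$ is at most $\exp(1/\rho^2)$ times a polynomial in $1/\rho$, $1/\epsilon$ and a smoothness constant, where $\rho$ is the margin relative to the radius of the data. The dimension does not appear in the exponent, which is optimal up to a constant factor under the exponential time hypothesis. The bound extends to overlapping clusters, and without any separation the iterates still approach the global minimum infinitely often. Self-training with a constant learning rate lies exactly on the threshold, and as a consequence never settles on a Gaussian mixture.
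\end{abstract}

\section{Introduction}

Density based clustering rests on the premise that the boundaries between clusters lie where the probability density is low. The problem of finding the best linear boundary in this sense was posed by Ben-David et al.~\cite{BD}, and was developed into a clustering method by Pavlidis et al.~\cite{PHT}. Hofmeyr~\cite{H} showed that it can be approached one observation at a time, by applying stochastic gradient descent (SGD) to a kernel smoothed objective whose bandwidth tends to zero. That analysis concerns stationary points. The objective can have many poor local minima, and so it was left open whether the scheme finds a \emph{minimum} density hyperplane. We show that the answer is decided by the rate at which the bandwidth decreases.

Let $X$ be a random vector in $\R^d$, $d\geq 2$, and let $\S$ be the unit sphere. For $v\in\S$ and $b\in\R$, the density on the hyperplane $\{x: v^\top x=b\}$ is $F(v,b):=f_{v^\top X}(b)$, the density of $v^\top X$ at $b$. As in~\cite{H} we take the mean of $X$ to be known and equal to zero, and consider the objective
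\[
O(v,b):=F(v,b)+C(|b|-\alpha)_+^2 ,
\]
where $C>0$ and $\alpha\geq0$. We write $I(v):=F(v,0)$ for the density on a hyperplane through the mean, which is the objective of~\cite{BD}.

The mechanism behind our results is the following. With learning rate $\gamma$ and bandwidth $h$, an observation within distance $h$ of the hyperplane pushes it away. Such an observation is almost equally likely to fall on either side, so the pushes form a random walk, with variance of order $\gamma^2F/h^3$ per step. The gradient is a bias of order $\gamma$, and it ceases to govern the motion when $\gamma/h^3$ is large. The walk has two useful properties. First, its variance is proportional to the density, so it can only come to rest on an empty hyperplane. Second, it moves in the directions of observations lying on the current hyperplane. If these observations keep their distance from a good separator, then every push has a definite component along the normal of that separator, whatever the dimension.

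The second property also drives Novikoff's theorem for the perceptron~\cite{N}, and our main bound may be seen as its counterpart without labels. The idea that a walk with random signs reaches a hidden solution is due, for satisfiability, to Papadimitriou~\cite{P} and Sch\"oning~\cite{S}. For $n$ points with margin $\rho$, Karnin et al.~\cite{K} gave algorithms for the furthest hyperplane with running time $n^{\bigO(1/\rho^2)}$, and showed that the power of $\rho$ cannot be lowered unless satisfiability has subexponential algorithms. A margin of order $\rho$ can also be found in time $2^{\bigO(1/\rho^2)}\mathrm{poly}(n,d)$ by running the perceptron and branching on each label. We regard this as folklore. What is new here is that a gradient method attains the same exponent without any search. Polynomial time is possible under stronger assumptions, such as the product structure used by Cao and Vempala~\cite{CV}.

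Global convergence of SGD is usually obtained by adding noise~\cite{GM}, with bounds that are in general exponential in the dimension~\cite{RRT} or depend on an isoperimetric constant~\cite{ZLC}. Maryak and Chin~\cite{MC} observed that the noise of a finite difference gradient estimate can take the place of added noise; see also~\cite{ZO}. In our setting the noise is generated by the data alone, and it is neither isotropic nor bounded away from zero. As far as we are aware, no global guarantee was known for the scheme of~\cite{H}.

The paper proceeds as follows. Section~\ref{sec:pinned} gives explicit bounds for hyperplanes through the mean, with the longer calculations deferred to the appendix. Section~\ref{sec:complete} treats the complete scheme, in which the offset is also learned, and locates the threshold. Section~\ref{sec:clustering} gives consequences for clustering and self-training, and proves that the exponent cannot be improved.

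\section{Incremental Estimation of Globally Minimum Density Hyperplanes}\label{sec:pinned}

Let $X_1,X_2,\dots$ be independent copies of $X$, let $\phi$ be the standard Gaussian density, and put $p(b):=2C(|b|-\alpha)_+\mathrm{sign}(b)$. The updates of~\cite{H} can be written as
\begin{align}
a_t&=\frac{\gamma_t}{h_t^2}\,\phi'\!\left(\frac{v_{t-1}^\top X_t-b_{t-1}}{h_t}\right),\nonumber\\
v_t&=\frac{v_{t-1}-a_tX_t}{\|v_{t-1}-a_tX_t\|},\qquad
b_t=b_{t-1}+\kappa\big(a_t-\gamma_tp(b_{t-1})\big).\label{eq:update}
\end{align}
Here $\kappa$ is the ratio of the two learning rates, and $\gamma_t,h_t>0$ may depend on $X_1,\dots,X_{t-1}$. We call this the \emph{complete scheme} if $\kappa>0$, and the \emph{pinned scheme} if $\kappa=0$ and $b_0=0$. A \emph{power schedule} is one with
\[
\gamma_t=\bar\gamma t^{-r},\qquad h_t=s_{t-1}t^{-q},
\]
where the $s_t$ lie in a fixed compact subinterval of $(0,\infty)$. The experiments in~\cite{H} use $r=1$ and $q=1/5$. Three combinations of the parameters recur:
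\[
j:=\gamma/h^2,\qquad w:=\gamma^2/h^3,\qquad T:=\gamma/h^3 .
\]
The first bounds $|a|$, the second is the scale of its variance, and the third measures noise against gradient. They satisfy $w=j^2h=T\gamma=T^2h^3$.

We use the following assumptions.
\begin{enumerate}
\item $F$ is twice continuously differentiable, and its second derivative along every unit speed geodesic of $\S\times\R$ is at most $L$ in absolute value, where $L\geq1$.
\item For some $D\geq1$ and all $v\in\S$, the vector $Y:=X-(v^\top X)v$ satisfies $E[\|Y\|^4\,|\,v^\top X=z]\leq(1+D|z|)^4$.
\item All two-dimensional marginal densities of $X$ are bounded by some $B$.
\end{enumerate}
Assumption 1 is a two-sided form of the smoothness used in~\cite{H}. Assumption 2 fixes the scale of the data, and holds with $D=1$ if $\|X\|\leq1$. Assumption 3 is needed only for qualitative statements. All three hold for any $C^2$ density supported in the unit ball. After rescaling they also hold for any finite mixture of non-singular Gaussians, since given the component and $v^\top X=z$, the vector $Y$ is Gaussian with bounded covariance and with mean affine in $z$.

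Consider one step from $(v,b)$, and write
\[
z:=v^\top X,\qquad \bar F:=F(v,b)+Lh^2,\qquad F_h(v,b):=\int\phi(u)F(v,b+hu)\,du .
\]
Gradients are taken on $\S\times\R$. With $K:=\int\phi'(u)^2du$, Assumption 1 gives $F\leq L^{1/3}$ and
\begin{gather}
E[a^2]=KwF+\bigO(Lwh^2),\quad E[a^2|z-b|^i]=\bigO(wh^i\bar F),\quad E|a|=\bigO(\gamma\bar F/h),\label{eq:moments}\\
\big(E[aY],-E[a]\big)=\gamma\nabla F_h,\qquad \|\nabla F_h\|^2\leq2L\bar F,\qquad\|\nabla F_h-\nabla F\|\leq Lh,\label{eq:drift}
\end{gather}
for $0\leq i\leq3$. These are verified in the appendix. Throughout this section the constants in $\bigO(\cdot)$ are absolute, and the scheme is the pinned one.

\subsection{Progress Towards a Separator}

Fix a reference direction $v_*\in\S$ and a half-width $\rho\in(0,1]$. We measure how much of the density on and near another hyperplane comes from the slab around $v_*^\perp$ by
\[
W(v):=\operatorname*{ess\,sup}_{|z|\leq\rho}\;F(v,z)\,P\big(|v_*^\top X|<\rho\;\big|\;v^\top X=z\big).
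\]
We say that $v_*$ has \emph{margin} $\rho$ if $|v_*^\top X|\geq\rho$ almost surely, in which case $W\equiv0$. In general, if $v$ makes an angle $\vartheta$ with $v_*$, then integrating the joint density in their plane gives, under Assumption 3,
\begin{equation}
W(v)\leq 2\rho B/\sin\vartheta .\label{eq:transversal}
\end{equation}

The objective itself does not decrease along the walk. We follow instead the function
\[
g(v):=\exp(\lambda m^2/2),\qquad m:=v^\top v_* ,
\]
which takes values in $[1,e^{\lambda/2}]$. Let $v^+$ be the result of one step from $v$, and write $I=I(v)$ and $\bar I=I+Lh^2$. We show in the appendix that if $\lambda\geq1$, $j\leq1$ and $Dh\leq1$, then
\begin{align}
\frac{E[g(v^+)]}{g(v)}-1\;\geq\;&\frac{K\lambda w}{2}\Big[(1+\lambda m^2)\rho^2\big(I-W(v)\big)-m^2I\Big]-\lambda|m|\gamma\sqrt{2L\bar I}\nonumber\\
&-\bigO\Big(\lambda^3w\big((j+Dh)\bar I+Lh^2\big)\Big).\label{eq:master}
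\end{align}
Inside the square bracket, the first term is the gain from noise along $v_*$ and the second is the loss from renormalising $v$. The term which follows is the worst possible effect of the gradient.

\begin{lemma}\label{lem:step}
There are absolute constants $c_0\in(0,1]$ and $A_0$ with the following property. Suppose that Assumptions 1 and 2 hold, $\delta\in(0,1]$, $\lambda\geq2/(\delta\rho^2)$ and $\lambda^3(j+Dh)\leq c_0$. If $W(v)\leq(1-\delta)I(v)$, then
\[
E[g(v^+)]-g(v)\geq g(v)\left(\frac K8\lambda\delta\rho^2\,wI(v)-\frac{A_0Lh^3}{\delta\rho^2}\right).
\]
\end{lemma}

\begin{proof}
Since $m^2\leq\frac12\delta\rho^2(1+\lambda m^2)$, the square bracket in~\eqref{eq:master} is at least $\frac12\delta\rho^2(1+\lambda m^2)I$. From $xy\leq x^2+y^2/4$ and $\gamma^2/w=h^3$ we have
\[
\lambda|m|\gamma\sqrt{2L\bar I}\leq\frac K4\lambda^2m^2\delta\rho^2w\bar I+\frac{2Lh^3}{K\delta\rho^2}.
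\]
The right hand side of~\eqref{eq:master} is therefore at least
\[
\frac K4\lambda\delta\rho^2wI-\frac{2Lh^3}{K\delta\rho^2}-\bigO(c_0wI)-\bigO(\lambda^3Lwh^2).
\]
The last term is $\bigO(Lh^3)$, because $wh^2=j^2h^3$ and $\lambda^3j^2\leq1$. The term $\bigO(c_0wI)$ is at most $\frac K8\lambda\delta\rho^2wI$ if $c_0$ is small enough.
\end{proof}

\subsection{The Time Needed to Reach Low Density}

\begin{theorem}\label{thm:time}
Suppose that Assumptions 1 and 2 hold. Let $\epsilon>0$ and $\delta\in(0,1]$, and suppose that for some $v_*$ and $\rho$ we have $W(v)\leq(1-\delta)\epsilon$ for all $v$. Then the following hold for the pinned scheme, from every starting point.
\begin{enumerate}
\item[(a)] There are constant $\gamma$ and $h$, depending only on $L,D,\epsilon$ and $\delta\rho^2$, for which $\tau:=\min\{t:I(v_t)\leq\epsilon\}$ satisfies
\[
E[\tau]=\bigO\left(\frac{D+\sqrt{L/\epsilon}}{\epsilon\,(\delta\rho^2)^{10}}\,\exp\Big(\frac1{\delta\rho^2}\Big)\right).
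\]
\item[(b)] For any power schedule with $r=1$ and $1/3<q<1/2$ there is a constant $A$, depending only on the schedule, such that for all $t\geq\big(ALD(1+1/\epsilon)/(\delta\rho)\big)^A$,
\[
P\big(I(v_u)>\epsilon\text{ for all }t\leq u<2t\big)\leq\frac{A}{\epsilon\,t^{3q-1}}\exp\Big(\frac1{\delta\rho^2}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\lambda=2/(\delta\rho^2)$. Consider a step from a point with $I(v)>\epsilon$, whose parameters satisfy
\begin{equation}
\lambda^3(j+Dh)\leq c_0,\qquad A_0L\lambda h^3\leq Kw\epsilon/4 .\label{eq:conditions}
\end{equation}
By Lemma~\ref{lem:step} it increases $g$ by at least $Kw\epsilon/8$ in conditional expectation. Suppose that~\eqref{eq:conditions} holds for every step after time $t$, and let $\tau_t$ be the first $u\geq t$ with $I(v_u)\leq\epsilon$. Since $1\leq g\leq e^{\lambda/2}$, optional stopping and monotone convergence give
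\begin{equation}
E\Big[\sum_{t<u\leq\tau_t}w_u\Big]\leq\frac{8e^{\lambda/2}}{K\epsilon}.\label{eq:stopping}
\end{equation}

For (a), put $j=c_0/(2\lambda^3)$, $h=j\min\{1/D,\sqrt{K\epsilon/(4A_0L\lambda)}\}$ and $\gamma=jh^2$. Then~\eqref{eq:conditions} holds, and~\eqref{eq:stopping} with $t=0$ and $w=j^2h$ is the stated bound.

For (b), the quantities $j_u$, $h_u$ and $h_u^3/w_u$ are of orders $u^{2q-1}$, $u^{-q}$ and $u^{2-6q}$. All three exponents are negative, so~\eqref{eq:conditions} holds after a time of the stated size. On the event in question $\tau_t\geq2t$, and the sum in~\eqref{eq:stopping} is then at least a constant multiple of $t^{3q-1}$. Markov's inequality completes the proof.
\end{proof}

If $v_*$ has margin $\rho$ we may take $\delta=1$ and any $\epsilon>0$, which gives the factor $\exp(1/\rho^2)$. The dimension enters only through $L$ and $D$, and through the $\bigO(d)$ cost of a step. Part (b) requires no knowledge of $\rho$, $\delta$ or $\epsilon$.

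Under Assumption 3 the theorem applies to \emph{every} $\epsilon>\min I$. To see this, let $v_*$ minimise $I$, and choose $\delta$ with $(1-\delta)\epsilon>I(v_*)$. If $v$ is close enough to $\pm v_*$ and $\rho$ is small, then $W(v)\leq(1-\delta)\epsilon$ by the continuity of $F$. For all other $v$ the same follows from~\eqref{eq:transversal} on decreasing $\rho$.

For the qualitative conclusion it is enough that $T$ stays bounded away from zero, which includes the borderline case $q=1/3$.

\begin{theorem}\label{thm:recurrence}
Suppose that Assumptions 1--3 hold, and that almost surely $h_t\to0$, $j_t\to0$, $\sum_tw_t=\infty$ and $T_t\geq T_0$ for a constant $T_0>0$. Then for the pinned scheme, from every starting point,
\[
\liminf_{t\to\infty}I(v_t)=\min_{v\in\S}I(v)\quad\text{almost surely.}
\]
If $\min I>0$, then almost surely every hyperplane through the origin is a limit point of the iterates. The conditions hold for power schedules with $r=1$ and $1/3\leq q<1/2$.
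\end{theorem}

\begin{proof}
Let $U$ be an open set containing $\pm v_*$, outside which $I\geq\epsilon>0$. We show that $U$ is visited infinitely often. By~\eqref{eq:transversal} we can choose $\rho$ so that $W(v)\leq I(v)/2$ outside $U$. Take $\delta=1/2$, and choose $\lambda\geq4/\rho^2$ so large that
\[
K\lambda\rho^2\epsilon/16\geq1+2A_0L/(\rho^2T_0^2).
\]
Since $h_t^3\leq w_t/T_0^2$, Lemma~\ref{lem:step} gives
\begin{equation}
E[g(v_t)-g(v_{t-1})\,|\,X_1,\dots,X_{t-1}]\geq w_t\label{eq:gain}
\end{equation}
whenever $v_{t-1}\notin U$ and $\lambda^3(j_t+Dh_t)\leq c_0$. Start at any time $n$, and stop before the first step at which one of these two conditions fails. As in~\eqref{eq:stopping}, the sum of the $w_t$ up to this time has finite expectation, so the time is almost surely finite. The second condition fails only finitely often, and hence the first fails infinitely often.

For the first claim let $v_*$ minimise $I$, and take $U=\{I<\min I+\epsilon\}$ for $\epsilon=1,1/2,1/3,\dots$. For the second take $\epsilon=\min I$, and let $U$ range over small neighbourhoods of countably many pairs $\pm v_*$ which are dense in $\S$.
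\end{proof}

When $\min I>0$ the iterates do not converge, and the best one has to be remembered, as in the pocket algorithm~\cite{G}. After update $t$, estimate $I(v_t)$ from fresh observations with a Gaussian kernel of bandwidth $\sqrt{\eta_t/L}$. The bias is at most $\eta_t/2$. By Hoeffding's inequality, $\bigO(L\eta_t^{-3}\log((t+2)/\beta))$ observations make the error at most $\eta_t$, for all $t$ simultaneously with probability $1-\beta$. Keep the iterate for which the estimate plus $\eta_t$ is least. Its density is at most $\min_{u\leq t}\{I(v_u)+2\eta_u\}$. With $\eta_t\to0$ this converges to the global minimum under Theorem~\ref{thm:recurrence}. With $\eta_t$ fixed, the cost in Theorem~\ref{thm:time} grows by a polynomial factor. Only $\bigO(d)$ numbers are stored.

The range $r=1$, $1/3\leq q<1/2$ is among those admitted in~\cite{H}, where it is concluded that the expected squared gradients, weighted by $t^{-1}$, are summable. That argument takes the second moment of the stochastic gradient to be $\bigO(t^{2q})$, whereas by~\eqref{eq:moments} its order is $t^{3q}$ where the density is positive. For the pinned scheme the conclusion fails in this range. Indeed, let the schedule be deterministic with constant $s_t$, let $\min I>0$, and let $U$ be a neighbourhood of $\pm v_*$ on which $\|\nabla I\|$ is bounded away from zero. Inside $U$ the expected change in $g$ is at least $-Aw_t$ for some $A$, by~\eqref{eq:master}. Together with~\eqref{eq:gain} this gives, for large $t$,
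\[
E[g(v_t)-g(v_{t-1})]\geq w_t-(A+1)w_tP(v_{t-1}\in U).
\]
Multiply by the non-increasing sequence $\gamma_t/w_t$ and sum by parts. The left hand side stays bounded, so $\sum_t\gamma_tP(v_{t-1}\in U)=\infty$.

\section{Convergence of the Complete Scheme}\label{sec:complete}

We now let the offset be learned too, and write $\theta_t=(v_t,b_t)$. If the clusters can be separated, then no selection among the iterates is needed. In this section constants may depend on the distribution and on the parameters of the scheme, but not on $t$ or on the current iterate.

\begin{theorem}\label{thm:convergence}
Suppose that Assumption 1 holds, $\|X\|\leq1$, and some $v_*$ has margin $\rho>0$. Use a power schedule with $1/3<q<r/2$ and $r\leq1$. Then for any $\kappa,C>0$, $\alpha\geq0$ and any starting point, $\theta_t$ converges almost surely to a limit $\theta_\infty$ with $O(\theta_\infty)=0$. The same holds for the pinned scheme.
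\end{theorem}

\begin{proof}
The schedule satisfies $j_t\to0$, $\sum h_t^3<\infty$, $\sum w_t=\infty$ and $\sum\gamma_t=\infty$, with deterministic bounds.

\emph{The offset is bounded.} For large $t$ we have $2C\kappa\gamma_t\leq1$ and $\kappa j_t\leq1$, so the penalty does not increase $|b|$. If $|b_{t-1}|\leq2$ then $|b_t|\leq3$. If $|b_{t-1}|>2$ then $|a_t|\leq j_t\sup_{|u|\geq1/h_t}|\phi'(u)|$, which is summable. The finitely many earlier steps are bounded deterministically. Hence $|b_t|\leq b_{\max}$ for all $t$, for a constant $b_{\max}$.

\emph{A potential.} The quantity $m=v^\top v_*$ needs a correction, because renormalising $v$ now has a first order effect. Put
\[
\psi(b):=e^{-b^2/(2\kappa)},\qquad\Phi(v,b):=m\psi(b),\qquad G:=\exp(\lambda\Phi^2/2),\qquad\lambda:=\frac{1+\kappa}{\rho^2\psi(b_{\max})^2}.
\]
For the pinned scheme take $\psi\equiv1$. Leaving the penalty aside for the moment, a step of size $a$ takes $\Phi$ to
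\[
(m-a\,v_*^\top X)\,N(a),\qquad N(a):=\frac{\psi(b+\kappa a)}{\sqrt{1-2az+a^2\|X\|^2}} .
\]
Let $\Psi(a)$ be the corresponding value of $G$. Its third derivative is bounded for $|a|\leq1/2$. When $z=b$, differentiating $\log N$ gives
\[
N'(0)=0,\qquad N''(0)=-\psi(b)\big(\kappa+\|X\|^2-2b^2\big).
\]
The derivatives at zero are polynomials in $z$, and so in general
\begin{align*}
\Psi''(0)&=\lambda G\Big[(1+\lambda\Phi^2)\psi^2(v_*^\top X)^2-\Phi^2\big(\kappa+\|X\|^2-2b^2\big)\Big]+\bigO(|z-b|)\\
&\geq1-\bigO(|z-b|),
\end{align*}
by the margin condition and the choice of $\lambda$. Also $\Psi'(0)=-Y^\top\nabla_vG+\kappa\,\partial_bG$. Therefore~\eqref{eq:drift} gives
\[
|E[a\Psi'(0)]|=\bigO(\gamma\sqrt{\bar F})\leq Kw\bar F/8+\bigO(h^3).
\]
The penalty changes $G$ by a further $-\kappa\gamma p(b)\partial_bG+\bigO(\gamma|a|+\gamma^2)$. The first of these terms equals $\gamma\lambda\Phi^2G\,b\,p(b)$, which is non-negative. The second has expectation $\bigO(\gamma^2/h)=\bigO(h^3)$. We combine these estimates with~\eqref{eq:moments}, $|a|\leq j$ and $wh^2\leq h^3$, and find for all large $t$ that
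\[
E[G(\theta_t)-G(\theta_{t-1})\,|\,X_1,\dots,X_{t-1}]\geq\frac K4w_tF(\theta_{t-1})-\bigO(h_t^3).
\]
Since $G$ is bounded,
\begin{equation}
E\Big[\sum_tw_tF(\theta_{t-1})\Big]<\infty .\label{eq:summable}
\end{equation}

\emph{The iterates converge.} By~\eqref{eq:moments} and~\eqref{eq:summable}, $\sum E[a_t^2]<\infty$. By~\eqref{eq:drift}, the conditional means of $a_t$ and $a_tY_t$ have size $\bigO(\gamma\sqrt{\bar F})=\bigO(w\bar F+h^3)$, and so are almost surely summable. The martingale convergence theorem now shows that $\sum a_t$ and $\sum a_tY_t$ converge. As $v_t-v_{t-1}=-a_tY_t+\bigO(a_t^2)$, the sequence $v_t$ converges.

For the offset put $R_t:=\kappa\sum_{u>t}a_u$, which tends to zero, and $\tilde b_t:=b_t+R_t$. Then
\[
\tilde b_{t+1}=\tilde b_t-\kappa\gamma_{t+1}\,p(\tilde b_t-R_t),
\]
and these steps tend to zero. Fix $\eta>0$. For large $t$, if $|\tilde b_t|>\alpha+2\eta$ then $|\tilde b_t|$ falls by at least $2C\kappa\eta\gamma_{t+1}$. Since $\sum\gamma_t=\infty$ and $\eta$ is arbitrary, $\limsup|\tilde b_t|\leq\alpha$. If $|\tilde b_t|\leq\alpha-\eta$ at a time after which $|R_u|<\eta$, then $\tilde b$ never moves again. If this happens for no $\eta$, then $|\tilde b_t|\to\alpha$, and $\tilde b_t$ converges because its steps vanish. In either case $b_t$ converges to a point of $[-\alpha,\alpha]$.

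Finally, \eqref{eq:summable} and $\sum w_t=\infty$ force $F(\theta_\infty)=0$, and the penalty is zero at $\theta_\infty$.
\end{proof}

With a slower decrease in the bandwidth, the scheme is a local method.

\begin{theorem}\label{thm:trap}
Suppose that Assumption 1 holds and $\|X\|\leq1$. Use a power schedule with $r=1$ and $0<q<1/3$. Let $c_1<c_2$, and let $U$ be a connected component of $\{O<c_2\}$. If $\theta_{t_0}\in U$ and $O(\theta_{t_0})\leq c_1$, then the conditional probability that the iterates ever leave $U$ is at most
\[
A\left(\bar\gamma\,(t_0+1)^{-2q}+\bar\gamma^2(t_0+1)^{3q-1}\right),
\]
where $A$ does not depend on $t_0$ or $\bar\gamma$. The same holds for the pinned scheme, with $I$ in place of $O$.
\end{theorem}

\begin{proof}
Let $\chi$ be smooth and non-decreasing, equal to $0$ below $c_1$ and to $1$ above $(c_1+c_2)/2$. Put $G=\chi(O)$ on $U$ and $G=1$ elsewhere. The set $U$ is bounded, and $G$ has a Lipschitz gradient.

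Let $O_h$ be $O$ with $F$ replaced by $F_h$, and let $\langle\cdot,\cdot\rangle_\kappa$ be the inner product which gives the last coordinate weight $\kappa$. The expansion $v^+-v=-aY+\bigO(a^2)$ is valid for all $a$. Hence for $\theta\in U$, by~\eqref{eq:moments} and~\eqref{eq:drift},
\[
E[G(\theta^+)]\leq G(\theta)-\gamma\chi'(O)\langle\nabla O,\nabla O_h\rangle_\kappa+\bigO(w).
\]
Now $-\langle\nabla O,\nabla O_h\rangle_\kappa\leq\frac14\|\nabla O-\nabla O_h\|_\kappa^2=\bigO(h^2)$. Stopping on exit from $U$, where $G=1$, bounds the probability of exit by $\bigO\big(\sum_{t>t_0}(\gamma_th_t^2+w_t)\big)$.
\end{proof}

Such traps occur under the hypotheses of Theorem~\ref{thm:convergence}. In the plane, let $\|X\|$ have a smooth density supported in $[1/2,1]$, and let the angle of $X$ be independent of $\|X\|$, with a smooth density of period $\pi$. Then $I$ is a multiple of this angular density, rotated by $\pi/2$. We may choose it to vanish on an arc, which gives a margin, and to have a positive strict local minimum elsewhere. By symmetry $F(v,b)\geq I(v)-Lb^2/2$, so this is also a strict local minimum of $O$ when $\alpha=0$ and $C>L/2$. Start there, with $r=1$ and a small $\bar\gamma$. If $q<1/3$, the scheme is very likely to remain nearby for ever. If $1/3<q<1/2$, it converges to a global minimiser with probability one.

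\section{Clustering with Globally Low Density Hyperplanes}\label{sec:clustering}

\subsection{Gaussian Mixtures}

A hyperplane with zero density cuts no connected component of the set on which a continuous density is positive. Theorem~\ref{thm:convergence} therefore keeps all such clusters intact, whatever their number and shapes. For overlapping clusters we have the following, in which the number of components plays no part.

\begin{corollary}
Let $X$ be a mixture of the distributions $N(\mu_k,\sigma^2\mathbf{I})$, scaled so that $\|\mu_k\|^2+d\sigma^2\leq1/\sqrt3$. Suppose that $|v_*^\top\mu_k|\geq\Delta$ for all $k$, and let $2\phi(\Delta/2\sigma)\leq\eta\leq1$. With suitable constant $\gamma$ and $h$, and from any starting point, the pinned scheme needs on average at most $e^{8/\Delta^2}\,\mathrm{poly}(1/\sigma,1/\eta,1/\Delta)$ observations to reach a hyperplane which separates an observation from the mean of its component with probability at most $\eta\sqrt{\pi/2}$.
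\end{corollary}

\begin{proof}
We have $F(v,b)=\sum_k\pi_k\sigma^{-1}\phi((b-v^\top\mu_k)/\sigma)$, where the $\pi_k$ are the mixing proportions. So Assumption 1 holds with $L=2\sigma^{-3}$. Assumption 2 holds with $D=1$, because a Gaussian vector satisfies $E\|Y\|^4\leq3(E\|Y\|^2)^2$.

Take $\rho=\Delta/2$. For a component with $v_*^\top\mu_k\geq\Delta$, bound the indicator of the slab by $\exp\big(\rho(\rho-v_*^\top x)/\sigma^2\big)$. Multiplying the component by this function gives a Gaussian with the same covariance and total mass at most $e^{-\rho^2/2\sigma^2}$. Components on the other side are treated symmetrically, so $W\leq\sigma^{-1}\phi(\Delta/2\sigma)$. Apply Theorem~\ref{thm:time}(a) with $\delta=1/2$ and $\epsilon=\eta/\sigma$. Since $\int_x^\infty\phi\leq\sqrt{\pi/2}\,\phi(x)$ for $x\geq0$, the probability in question is at most $\sqrt{\pi/2}\,\sigma I(v)$.
\end{proof}

\subsection{Self-training with a Constant Learning Rate}

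In semi-supervised learning, low density separation is encouraged by a loss which is large near the decision boundary. Chapelle and Zien~\cite{CZ} use a Gaussian loss. Without normalisation or regularisation, SGD on that loss is
\begin{equation}
\omega_t=\omega_{t-1}-\eta\,\phi'(\omega_{t-1}^\top X_t)X_t .\label{eq:self}
\end{equation}
Related methods are known to improve a good initial classifier in mixture models~\cite{CWKM,FZCG}. In the long run~\eqref{eq:self} retains nothing of its initial direction.

\begin{corollary}
Under Assumptions 1--3, for every $\eta>0$ and $\omega_0\neq0$, the directions $v_t=\omega_t/\|\omega_t\|$ satisfy the conclusions of Theorem~\ref{thm:recurrence}. In particular, for any finite mixture of non-singular Gaussians, however well separated, the decision boundary almost surely comes arbitrarily close to every hyperplane through the origin.
\end{corollary}

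\begin{proof}
The directions follow the pinned scheme with $h_t=1/\|\omega_{t-1}\|$ and $\gamma_t=\eta h_t^3$. Thus $T_t=\eta$, $j_t=\eta h_t$ and $w_t=\eta^2h_t^3$, and we need only show that $h_t\to0$ and $\sum h_t^3=\infty$.

One step multiplies $\|\omega\|^2$ by $1-2az+a^2\|X\|^2$. Here $az<0$ almost surely, so $\|\omega_t\|$ increases. The expectation of $\min\{1,\|\omega^+\|^2-\|\omega\|^2\}$ is a continuous positive function of $\omega\neq0$, and so is bounded away from zero on each annulus. By the conditional Borel--Cantelli lemma, $\|\omega_t\|\to\infty$.

Next, $E[-az]=\eta h^3\int u^2\phi(u)F(v,hu)\,du$. By~\eqref{eq:moments} and Assumption 2, $E[a^2\|X\|^2]$ is also at most a constant times $h^3$ for $h\leq h_1$. The increments of $\log\|\omega_t\|$ therefore have conditional means at most a constant times $h_t^3$. On the event $\sum h_t^3<\infty$ the norm would stay bounded, so this event has probability zero. Rescaling a Gaussian mixture to satisfy Assumption 2 only changes $\eta$ and $\omega_0$.
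\end{proof}

\subsection{Optimality of the Exponent}

We use the randomised exponential time hypothesis, which states that for some $c>0$ no randomised algorithm decides 3-SAT on $n$ variables in time $\bigO(2^{cn})$. By the sparsification lemma~\cite{IPZ} and the usual linear size reduction, the same then holds for not-all-equal 3-SAT. The construction below is in the spirit of that in~\cite{K}, but applies to smooth densities.

\begin{theorem}
Under this hypothesis, no randomised algorithm with running time $2^{o(1/\rho^2)}\mathrm{poly}(d,L,1/\epsilon)$ can return, with probability $2/3$, a direction with $I(v)\leq\epsilon$ for every centred distribution on the unit ball which satisfies Assumption 1 and has margin $\rho$.
\end{theorem}

\begin{proof}
Take a not-all-equal instance on $n\geq6$ variables, and put $d=n$. Represent each literal by the corresponding $\pm e_i$. Let $\mathcal P$ consist of $e_1,\dots,e_n$ and, for each clause $(\ell_1,\ell_2,\ell_3)$, the vector $\ell_2+\ell_3-2\ell_1$. Put $\sigma=\rho=1/(100\sqrt n)$ and
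\[
X=\pm\tfrac15(x+Ue_i)+\sigma Z .
\]
Here the sign is uniform, $(x,i)$ is uniform on $\mathcal P\times\{1,\dots,n\}$, $U$ is uniform on $[-0.9,0.9]$, and $Z$ is uniform on the unit ball, all independently. Then $X$ is centred, $\|X\|\leq1$, and $X$ is easily sampled. The one-dimensional marginals of $Z$ have density proportional to $(1-u^2)_+^{(n-1)/2}$, so Assumption 1 holds with $L$ polynomial in $n$.

Let $v_*\in\{\pm n^{-1/2}\}^n$ encode a satisfying assignment. Then $|v_*^\top x|\geq n^{-1/2}$ on $\mathcal P$, and hence $|v_*^\top X|\geq0.02\,n^{-1/2}-\sigma=\rho$.

Conversely, suppose that $I(v)\leq\epsilon:=1/(n|\mathcal P|)$. Let $i$ index the largest coordinate of $v$ in absolute value, and call that value $M\in[n^{-1/2},1]$. If $|v^\top x|\leq0.8M$ for some $x\in\mathcal P$, then $v^\top(x+Ue_i)/5$ is uniform on an interval of length $0.36M$ which contains $[-\sigma,\sigma]$. This would give $I(v)>2\epsilon$. So $|v^\top x|>0.8M$ on $\mathcal P$, and in particular every coordinate of $v$ has absolute value in $(0.8M,M]$. If $v^\top\ell_1$, $v^\top\ell_2$ and $v^\top\ell_3$ had the same sign for some clause, then $|v^\top(\ell_2+\ell_3-2\ell_1)|\leq0.4M$, which is impossible. The signs of $v$ therefore satisfy the instance. Since $1/\rho^2=10^4n$, the algorithm would decide satisfiability in time $2^{o(n)}$.
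\end{proof}

\section{Conclusions}

The incremental scheme of~\cite{H} has two regimes. With learning rate $1/t$ and a bandwidth decreasing more slowly than $t^{-1/3}$, it is a local method. With a bandwidth between $t^{-1/3}$ and $t^{-1/2}$, its own noise carries it out of every poor local minimum, and stops only where the density vanishes. The cost of this search is governed by the width of the best low density region, and the exponent is the best possible, up to a constant factor, under the exponential time hypothesis.

Our results have limits. The reference separator must pass through the mean, or through another point chosen as the origin, although the iterates of the complete scheme need not. The explicit bounds are for the pinned scheme only. We have not treated an estimated mean, or the simultaneous training of a hierarchy of hyperplanes. Whether Theorem~\ref{thm:convergence} holds for every separator with a positive margin and $|b|\leq\alpha$ remains open.

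\section*{Appendix}

\subsection*{The estimates in Eqs.~\eqref{eq:moments} and~\eqref{eq:drift}}

Assumption 1 gives
\begin{equation}
|F(v,b+u)+F(v,b-u)-2F(v,b)|\leq Lu^2 .\label{eq:second}
\end{equation}
Integrating over $0\leq u\leq L^{-1/3}$, and using the fact that $F(v,\cdot)$ is a density, shows that $F\leq L^{1/3}$. The substitution $z=b+hu$ gives
\begin{align*}
E[a^2|z-b|^i]&=wh^i\int|u|^i\phi'(u)^2F(v,b+hu)\,du,\\
E|a|&=\frac\gamma h\int|\phi'(u)|F(v,b+hu)\,du .
\end{align*}
The weights in both integrals are even, so~\eqref{eq:moments} follows from~\eqref{eq:second}. In the same way $F_h\leq\bar F$.

Differentiating $F_h(v,b)=E[h^{-1}\phi((v^\top X-b)/h)]$ under the expectation gives the first identity in~\eqref{eq:drift}. The function $F_h$ is non-negative and inherits the bound in Assumption 1. Following the geodesic in the direction $-\nabla F_h$ for a distance $u$ therefore gives
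\[
0\leq F_h-u\|\nabla F_h\|+Lu^2/2 .
\]
Minimising over $u$ yields the classical inequality $\|\nabla F_h\|^2\leq2LF_h$. Lastly, $\nabla F$ is $L$-Lipschitz in $b$, so $\|\nabla F_h-\nabla F\|\leq Lh\int|u|\phi(u)\,du\leq Lh$.

\subsection*{Bounding $E[g(v^+)]$ in Eq.~\eqref{eq:master}}

Here $b=0$, so $az\leq0$. Write $\xi:=v_*^\top Y$, $y:=|a|\|Y\|$ and $\tilde a:=a/(1-az)$. Then $|\tilde a|\leq|a|\leq j\leq1$ and $|\tilde a-a|\leq a^2|z|$, and
\[
v^+=\frac{v-\tilde aY}{\sqrt{1+\tilde a^2\|Y\|^2}} .
\]
In particular $\|v^+-v\|\leq y$. Put $\Lambda:=(v_*^\top v^+)^2-m^2$, so that $|\Lambda|\leq\min\{1,2y\}$. The formula for $v^+$ gives the identity
\[
\Lambda=-2m\tilde a\xi+\tilde a^2\big(\xi^2-m^2\|Y\|^2\big)-\Lambda\tilde a^2\|Y\|^2 .
\]
Let $\mathcal E:=y^3+a^2|z|(\|Y\|+\|Y\|^2)$. Replacing $\tilde a$ by $a$, and using $|\Lambda|\leq2y$ in the last term, we obtain
\[
\Lambda=-2ma\xi+a^2\big(\xi^2-m^2\|Y\|^2\big)+\bigO(\mathcal E).
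\]
Using $|\Lambda|\leq1$ instead, the identity gives $|\Lambda+2ma\xi|\leq2y^2+2a^2|z|\|Y\|$. Since also $|\Lambda-2ma\xi|\leq4y$, it follows that
\[
\Lambda^2=4m^2a^2\xi^2+\bigO(\mathcal E),\qquad|\Lambda|^3=\bigO(\mathcal E).
\]
Now $g(v^+)/g(v)=e^{\lambda\Lambda/2}$, and $e^x\geq1+x+x^2/2+x^3/6$ for all real $x$. For $\lambda\geq1$ we therefore have
\begin{equation}
\frac{g(v^+)}{g(v)}-1\geq-\lambda ma\xi+\frac\lambda2a^2\Big[(1+\lambda m^2)\xi^2-m^2\|Y\|^2\Big]-\bigO(\lambda^3\mathcal E).\label{eq:pathwise}
\end{equation}

It remains to take expectations. By~\eqref{eq:drift}, $|E[a\xi]|\leq\gamma\sqrt{2L\bar I}$. Conditioning on $z$, and using Assumption 2, \eqref{eq:moments}, $D\geq1$ and $Dh\leq1$, we find that
\[
E[\mathcal E]=\bigO\big((j+h)w\bar I\big),\qquad E[a^2\|Y\|^2]\leq KwI+\bigO\big(Dhw\bar I+Lwh^2\big).
\]
For the remaining term, let $\mathcal B$ be the event that both $|v_*^\top X|<\rho$ and $|z|\leq\rho$. We claim that
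\[
\xi^2\geq\rho^2(1-\mathbf 1_{\mathcal B})-2|z| .
\]
The right hand side is non-positive on $\mathcal B$, and also when $|z|>\rho$. Otherwise $|\xi|=|v_*^\top X-zm|\geq\rho-|z|\geq0$, and the claim follows because $\rho\leq1$. By the definition of $W$ we have $E[a^2\mathbf 1_{\mathcal B}]\leq KwW(v)$, and so
\[
E[a^2\xi^2]\geq Kw\rho^2\big(I-W(v)\big)-\bigO\big(hw\bar I+Lwh^2\big).
\]
Substituting these bounds into~\eqref{eq:pathwise} gives~\eqref{eq:master}.

\end{document}
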